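# Even play of the Pareto front: the minimax regret of multi-objective bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ideal multi-objective bandit policy avoids dominated arms and shares its budget evenly among the Pareto optimal arms. We determine the worst-case cost of the second requirement. Consider $K\ge2$ arms, rewards in $[0,1]^D$ with $D\ge2$, and a known budget of $N$ pulls. Suppose that, on every instance, the expected frequencies of the Pareto optimal arms must agree within a tolerance $\delta\le1/(8K)$. We prove that the minimax Pareto regret is then, up to absolute constants,**

$$\min\Big\{N,\ \sqrt{N\big(K\ln(KD)+\ln(1/\delta)\big)}\Big\}.$$

**Thus even play forces logarithmic factors in both $K$ and $D$, but its precision costs only an additive term. In contrast, for $N\ge8$, making the realised counts agree within one pull with probability $1-\delta$ costs order $\min\{N,\sqrt{NK\ln(KD/\delta)}\}$. For fixed $K$ and $D$, logarithmic regret on every instance is possible exactly when the tolerance on the expected frequencies satisfies $\ln(1/\delta)=o(N)$.**

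## I. Introduction

In a multi-objective multi-armed bandit, each pull returns a reward vector, and arms are compared by Pareto dominance. Several arms are usually optimal, each representing a different compromise between the objectives. Drugan, Nowé and Manderick [1] therefore measure an algorithm against an ideal policy, which tries each dominated arm once and divides the remaining budget evenly over the Pareto front. The regret bound stated for their improved Pareto UCB algorithm (iPUCB) grows logarithmically with the number of objectives and with the size of the front. They point to the latter as a weakness when most arms are optimal.

Regret alone does not explain these factors. Running MOSS [4] on a single objective gives Pareto regret $O(\sqrt{KN})$, whatever the front and the number of objectives. Guan and Xu [5] reach a similar conclusion for gap-dependent bounds. Such policies may ignore almost the whole front. The question left by [1] is how much regret is unavoidable for a policy that does play the front evenly.

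Unfairness between Pareto optimal arms was introduced as a metric in [2]. The closest theoretical work is by Xu [6], who studies the Kullback-Leibler divergence from the uniform distribution on the front to the realised or the expected frequencies. That work proves an $O(\ln N/N)$ bound and shows that this order can be unavoidable. Its upper bounds assume a positive separation margin and deteriorate as the margin vanishes. Pareto front identification [7] does not constrain the frequencies. To our knowledge, the minimax regret under an evenness constraint has not been determined.

In Section II, we define evenness as a constraint on every instance, however small its gaps. The standard way to meet a tolerance $\delta$ is to delete arms at confidence $1-\delta$, which gives regret of order $\sqrt{NK\ln(KD/\delta)}$.

In Section III, we introduce *even Pareto UCB*. It deletes arms at a confidence level that does not depend on $\delta$, and then cancels the effect of its mistakes on the expected counts. In its regret, $\ln(1/\delta)$ is no longer multiplied by $K$.

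In Section IV, we prove the matching lower bound for $D\ge2$ and $\delta\le1/(8K)$. The term $K\ln K$ arises because a large front limits how often each optimal arm may be sampled. We also show that the standard rate cannot be improved if the counts must be level with probability $1-\delta$. Section V gives the conclusions.

## II. The multi-objective multi-armed bandits setting

There are $K\ge2$ arms and a known budget $N$. An instance gives each arm $i$ an arbitrary distribution on $[0,1]^D$, with mean $\mu_i$. Different pulls are independent, while the objectives within one pull may be dependent. Policies may randomise. We write $T_i$ for the number of pulls of arm $i$, so $\sum_iT_i=N$.

Arm $j$ dominates arm $i$ if $\mu_j^d\ge\mu_i^d$ for all $d$ and $\mu_j\ne\mu_i$. The Pareto front $I^*$ is the set of undominated arms. The letters $c$ and $C$ denote positive absolute constants.

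### A. Regret and evenness

The gap of arm $i$ and the Pareto regret are

$$\Delta_i=\max_j\min_d(\mu_j^d-\mu_i^d),\qquad R_N=\sum_i\Delta_i\,\mathbb E T_i .$$

This is the Pareto projection regret of [1] without its fixed factor $\sqrt D$. The maximum over $j$ is attained on $I^*$, and $\Delta_h=0$ for $h\in I^*$.

A policy is **$\delta$-even** if, on every instance,

$$|\mathbb ET_h-\mathbb ET_{h'}|\le\delta N\qquad\text{for all }h,h'\in I^*.$$

It is **run-even with confidence $1-\delta$** if, on every instance, with probability at least $1-\delta$ we have $|T_h-T_{h'}|\le1$ for all $h,h'\in I^*$.

*Example 1:* Let $D\ge2$. Arm 1 always returns $(\frac12,1,\dots,1)$. Arm 2 returns $(Z,0,\dots,0)$, where $Z$ is Bernoulli with mean $\frac12+x$. Any other arms return zero. For every $x>0$, an even policy must treat arms 1 and 2 alike. For $x<0$, each pull of arm 2 costs $|x|$. □

We use Hoeffding's inequality [8]. If $S$ is a sum of $n$ independent variables, each in an interval of length one, then $\mathbb P(S-\mathbb ES\ge y)\le e^{-2y^2/n}$ for $y\ge 0$. The same bound holds for the lower tail, and for sampling without replacement.

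We also use *unbiased rounding*. Take a nonnegative vector with integer sum and partial sums $S_i$, and let $U$ be uniform on $[0,1)$. Replace entry $i$ by $\lfloor S_i+U\rfloor-\lfloor S_{i-1}+U\rfloor$. This preserves the sum and the expectation, and changes each entry by less than one.

### B. Deletion rounds

Our first stage is a version of iPUCB [1], which builds on improved UCB [3]. For $0<\delta\le\frac12$ and a large constant $C_0$, put

$$u=\ln\frac2\delta,\qquad \lambda_0=C_0\sqrt{\frac{K\ln(KD)+u}{N}} .$$

Let $M$ be the largest integer with $2^{-M}\ge\lambda_0$, and suppose for now that $M\ge1$. For $m=1,\dots,M$, put

$$\varepsilon_m=2^{-m},\qquad L_m=\lceil\ln(KDN\varepsilon_m^2)\rceil,\qquad t_m=16L_m/\varepsilon_m^2 .$$

If $\varepsilon\ge\lambda_0$ and $y=N\varepsilon^2/K$, then $y\ge C_0^2\ln(KD)$, and so

$$\frac{K\lceil\ln(KDN\varepsilon^2)\rceil}{N\varepsilon^2}\le\frac2{C_0^2}+\frac{1+\ln y}{y}. \tag{1}$$

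Consequently

$$\xi:=\max\{Kt_M,\ u/\varepsilon_M^2\}/N$$

tends to zero as $C_0\to\infty$, uniformly in the other parameters. We take $C_0$ large enough that $\xi\le2^{-17}$ and $KDN\lambda_0^2\ge e^3$. Then $L_m\ge3$ and $L_m\le L_{m+1}+2\le2L_{m+1}$, which gives $t_m\le2^{m-M}t_M$.

Initially all arms are active. In round $m$, pull each active arm until it has $t_m$ samples. Then simultaneously delete every active arm $i$ for which some active arm $c_i$ satisfies

$$\widehat\mu_{c_i}^d-\widehat\mu_i^d>\varepsilon_m\quad\text{for all }d .$$

Record the round $m_i=m$ and the *challenger* $c_i$. The set $B$ of arms surviving round $M$ is nonempty, and we put $m_i=\infty$ on $B$. Let $\tau_i\le t_M$ be the number of pulls of arm $i$ in this stage.

Regard these samples as read from a table with $t_M$ rewards per arm. Call round $m$ *accurate* if, for every arm and objective, the mean of the first $t_m$ entries is within $\varepsilon_m/4$ of its expectation.

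*Lemma 1:* Round $m$ is inaccurate with probability at most $2KDe^{-2L_m}\le2/(N\varepsilon_m^2)$. If rounds $1,\dots,m$ are accurate, then:

1. an arm $i$ deleted in round $m$ has $\mu_{c_i}^d-\mu_i^d>\varepsilon_m/2$ for all $d$;
2. every arm still active after round $m$ has gap at most $3\varepsilon_m/2$.

*Proof:* The probability bound is Hoeffding's inequality with a union bound. Claim 1 follows from accuracy, and shows that no Pareto optimal arm has been deleted. If $\Delta_i>3\varepsilon_m/2$, a Pareto optimal arm attaining $\Delta_i$ therefore deletes $i$ by round $m$. ■

## III. Even Pareto UCB

The deletion rounds are unfair in two ways. They sometimes delete an optimal arm, and any attempt to check a deletion spends extra pulls on the arms involved.

We handle the first problem with a *duel*, which accepts any Pareto optimal arm with probability almost exactly $\frac12$, whoever its challenger is. We handle the second by making the length of a duel independent of the rewards. Its expected cost is then known, and can be charged back to the arms that received the pulls.

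The duel is a form of Bernoulli factory [9]. Its hypergeometric recursion comes from Nacu and Peres [10], in the reverse martingale form of [11], and the reweighting of a random level is as in Rhee and Glynn [12]. Proposing uniformly until a coin accepts is the Bernoulli race of [13]. We prove all the properties that we use.

### A. The duel

Let arm $i$ have been deleted in round $m$. A *block* consists of $t_m$ fresh pulls of each of $i$ and $c_i$. It is a *success* if, in some objective, the block mean of $i$ is at least that of $c_i$ minus $\varepsilon_m/4$.

Put $s_k=128\cdot8^k$ and $\theta_k=\frac12-2^{-k-2}$. Let $\kappa\ge0$ be the least integer with $s_\kappa L_m\ge4u$. Put $\rho_k=16^{-k}$ for $1\le k\le\kappa$, and $\rho_0=1-\sum_{k=1}^\kappa\rho_k$.

Define functions on $\{0,\dots,s_k\}$ recursively by $V_0=0$ and

$$W_k(y)=\begin{cases}\frac12&\text{if }y\ge\theta_ks_k,\\ V_k(y)&\text{otherwise,}\end{cases}\qquad V_k(y)=\mathbb E\,W_{k-1}(Y')\quad(k\ge1).$$

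Here $Y'$ counts the successes among $s_{k-1}$ items drawn without replacement from $s_k$ items, of which $y$ are successes.

The duel chooses level $k$ with probability $\rho_k$ and runs $s_k$ blocks. If $y$ blocks succeed, it accepts $i$ with probability $(W_k(y)-V_k(y))/\rho_k$.

*Lemma 2:* The duel is well defined and has the following properties.

1. Each of its two arms is pulled $\bar t_m:=t_m\sum_k\rho_ks_k\le256t_m$ times in expectation. The total number of pulls never exceeds $\max\{256t_m,\ 1024u/\varepsilon_m^2\}$.
2. If $i\in I^*$, the acceptance probability lies in $[\frac12-\frac\delta4,\frac12]$.
3. If $\mu_{c_i}^d-\mu_i^d>\varepsilon_m/2$ for all $d$, it is at most $4/(KN\varepsilon_m^2)$.

*Proof:* By induction, $0\le V_k\le W_k\le\frac12$. The difference $W_k(y)-V_k(y)$ vanishes for $y<\theta_ks_k$. For $k\ge1$ and $y\ge\theta_ks_k$, it is at most

$$\mathbb P(Y'<\theta_{k-1}s_{k-1})\le e^{-2s_{k-1}(\theta_k-\theta_{k-1})^2}=e^{-2^{k+1}}\le\rho_k .$$

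Since also $\rho_0\ge\frac12$, the acceptance rule uses valid probabilities. Claim 1 follows from $\rho_ks_k\le128\cdot2^{-k}$ and $s_\kappa\le\max\{128,32u/L_m\}$.

Let $Y_k$ count the successes in $s_k$ blocks. By exchangeability, $\mathbb EV_k(Y_k)=\mathbb EW_{k-1}(Y_{k-1})$. The acceptance probability therefore telescopes:

$$\sum_{k=0}^\kappa\mathbb E[W_k(Y_k)-V_k(Y_k)]=\mathbb EW_\kappa(Y_\kappa).$$

If $i\in I^*$, then $\mu_i^d\ge\mu_{c_i}^d$ for some $d$. A block thus fails with probability at most $e^{-t_m\varepsilon_m^2/16}=e^{-L_m}$. As $L_m\ge3$,

$$\mathbb P(Y_\kappa<s_\kappa/2)\le2^{s_\kappa}e^{-L_ms_\kappa/2}\le e^{-L_ms_\kappa/4}\le\delta/2 .$$

Outside this event $W_\kappa(Y_\kappa)=\frac12$, which proves claim 2.

Under the hypothesis of claim 3, a block succeeds with probability at most $De^{-L_m}\le1/(KN\varepsilon_m^2)$. At every level, acceptance requires $Y_k\ge s_k/4$. Markov's inequality gives the claim. ■

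### B. The algorithm

A *draw* selects one arm. It runs through passes $r=M,M-1,\dots,0$, and each step of pass $r$ is as follows.

- Propose an arm $i$ uniformly from all $K$ arms.
- If $m_i\le r$, run a fresh duel for $i$. Otherwise accept $i$ with probability $\frac12$, without pulling anything.

The draw ends at the first acceptance. If, after a rejection, the current pass has used at least $b_r=2^{r-M}N/32$ pulls, the pass is *exhausted* and pass $r-1$ begins. Pass 0 uses no pulls and is never exhausted.

Define the load of arm $h$ in pass $r$ by

$$\ell_h^r=\sum_{i:\ m_i\le r,\ h\in\{i,c_i\}}\bar t_{m_i}\ \le\ 256Kt_M .$$

A draw ending in pass $r$ returns the accepted arm $H$, the total number $P$ of pulls it used, and the charge

$$Q=2\ell_H^r+K\tau_H\,\mathbf 1\{\text{the first proposal of the draw was accepted}\}.$$

**Algorithm 1: Even Pareto UCB**

1. If $M<1$, play an unbiased rounding of $(N/K,\dots,N/K)$ and stop.
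2. Run the deletion rounds, and put $A=\frac12(N-\sum_i\tau_i)$.
3. Make two independent draws, $(H_1,P_1,Q_1)$ and $(H_2,P_2,Q_2)$.
4. Allot $A-Q_1+Q_2-P_2$ further pulls to $H_1$, and $A-Q_2+Q_1-P_1$ to $H_2$.
5. For each draw whose accepted arm lies in $B$, average the allotment vector over the $|B|$ possible identities of that arm, recomputing its charge for each.
6. Play an unbiased rounding of the resulting vector.

**Theoretical analysis.**

*Theorem 1:* For every $\eta\in(0,1)$ there is a $C_0$, depending only on $\eta$, with the following property. For all $K\ge2$, $D\ge1$, $N\ge1$ and $0<\delta\le\frac12$, Algorithm 1 is $\delta$-even. On every instance and for every $\lambda\ge\lambda_0$,

$$R_N\le C\sum_{i:\Delta_i>\lambda}\frac{\ln(KDN\Delta_i^2)}{\Delta_i}+\frac6\lambda+N\max_{i:\Delta_i\le6\lambda}\Delta_i . \tag{2}$$

In particular, $R_N\le CN\lambda_0$. Moreover, with probability at least $1-\eta$,

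$$\max_{h\in I^*}T_h\le(1+\eta)\min_{h\in I^*}T_h+1. \tag{3}$$

*Proof:* Everything is immediate when $M<1$, so let $M\ge1$. Write $\mathbb E'$ and $\mathbb P'$ for conditioning on the table and the outcome of the deletion rounds. The proof has four parts.

**Part (a): The algorithm respects the budget.** By Lemma 2, a duel in pass $r$ uses at most $1024\cdot2^{r-M}\xi N\le b_r$ pulls. Hence

$$P\le2\sum_rb_r\le N/8,\qquad Q\le513\,\xi N\le N/128,\qquad A\ge(1-\xi)N/2 .$$

Both allotments in step 4 are therefore at least $N/4$. Their sum is exactly the remaining budget.

If a draw accepts an arm of $B$, its last step uses no pulls. Given the rest of that draw, the accepted arm is uniform on $B$. Thus steps 5 and 6 do not change $\mathbb E'T_i$, and we ignore them in parts (b) and (c).

Whatever happened in the deletion rounds, a proposed Pareto optimal arm is accepted with probability at least $\frac13$. From any point of a draw, the expected number of further steps is therefore at most $3K$.

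Put $S_r=\sum_{i:m_i\le r}t_{m_i}$. A step in pass $r$ uses at most $512S_r/K$ pulls in expectation. By Markov's inequality, pass $r$, once reached, is exhausted with probability at most

$$1536S_r/b_r\le49152\,\xi\le\tfrac12 .$$

Multiplying over passes $M,\dots,r$ gives

$$\mathbb P'(\text{pass }r\text{ is reached and exhausted})\le2^{r-M}\,\frac{1536S_r}{b_r}\le\frac{CS_r}N. \tag{4}$$

**Part (b): The expected counts are even.** Let $Kz_r$ be the expected number of steps that one draw makes in pass $r$, under $\mathbb P'$. Then $z:=\sum_rz_r\le3$.

Fix $h\in I^*$, and let $a_h^r$ be its acceptance probability when it is proposed in pass $r$. Given the past, a step of that pass returns $h$ with probability $a_h^r/K$, and pulls $h$ an expected $\ell_h^r/K$ times. Summing over steps, one draw pulls $h$ an expected $\sum_rz_r\ell_h^r$ times, and

$$\mathbb P'(H=h)=\sum_rz_ra_h^r,\qquad \mathbb E'[Q\mathbf 1\{H=h\}]=2\sum_rz_ra_h^r\ell_h^r+a_h^M\tau_h .$$

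Put $\bar A=A+\mathbb E'[Q-P]$, so that $0\le\bar A\le N/2+N/128$. Since the two draws are conditionally independent,

$$\mathbb E'T_h=\tau_h+2\sum_rz_r\ell_h^r-2\,\mathbb E'[Q\mathbf 1\{H=h\}]+2\bar A\,\mathbb P'(H=h).$$

By Lemma 2, $e_h^r:=1-2a_h^r$ lies in $[0,\delta/2]$. Substitution gives

$$\mathbb E'T_h=z\bar A+e_h^M\tau_h+\sum_rz_re_h^r\,(2\ell_h^r-\bar A).$$

The term $z\bar A$ does not depend on $h$. The remaining terms total at most $\frac\delta2\cdot1537\,\xi N\le0.01\,\delta N$, and at least $-\frac32\delta\bar A\ge-0.8\,\delta N$. Thus the conditional expected counts of two Pareto optimal arms differ by at most $\delta N$, for every outcome of the deletion rounds. Taking expectations proves evenness.

**Part (c): The regret bound.** If $\lambda\ge\frac16$, then (2) is trivial. Otherwise choose $m^*$ with $2\lambda\le\varepsilon_{m^*}<4\lambda$, so that $1\le m^*\le M$. Let $\sigma$ be the first inaccurate round, or $\infty$ if there is none. Put

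$$m^\circ=\min\{\sigma-1,m^*\},\qquad J=\{i:m_i\le m^\circ\},\qquad \Phi=\sum_{i\in J}\varepsilon_{m_i}t_{m_i}.$$

By Lemma 1, arms outside $J$ have gaps at most $6\lambda$ if $\sigma>m^*$, and at most $3\varepsilon_\sigma$ otherwise. Their expected contribution to the regret is at most

$$N\max_{\Delta_i\le6\lambda}\Delta_i+\sum_{m\le m^*}3\varepsilon_mN\cdot\frac2{N\varepsilon_m^2}\le N\max_{\Delta_i\le6\lambda}\Delta_i+\frac6\lambda .$$

For $i\in J$, Lemma 1 gives

$$\lambda\le\varepsilon_{m_i}/2<\Delta_i\le3\varepsilon_{m_i},\qquad\Delta_{c_i}\le3\varepsilon_{m_i}. \tag{5}$$

Arms of $J$ receive pulls in four ways. We bound each contribution under $\mathbb E'$.

- *Deletion rounds.* These cost at most $3\Phi$.
- *Duels.* A challenger $c_i$ was active in round $m_i$, so $c_i\in J$ implies $i\in J$. Each arm is proposed at most three times per draw in expectation. By (5) and Lemma 2, the duels involving $J$ cost at most $C\Phi$.
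- *Allotments after acceptance in a duel.* An allotment is at most $N$. By claim 3 of Lemma 2, these cost at most
$$2\sum_{i\in J}3\cdot\frac4{KN\varepsilon_{m_i}^2}\cdot3\varepsilon_{m_i}N\le C\Phi .$$
- *Allotments after acceptance without a duel.* For an arm deleted in round $m$, this requires pass $m$ to be exhausted. By (4), the cost is at most $C\sum_{m\le m^\circ}\varepsilon_mS_m\le2C\Phi$.

By (5), each term of $\Phi$ is at most $C\ln(KDN\Delta_i^2)/\Delta_i$, with $\Delta_i>\lambda$. This proves (2).

The function $x\mapsto\ln(KDNx^2)/x$ decreases for $x\ge\lambda_0$. Taking $\lambda=\lambda_0$ and using (1) gives $R_N\le CN\lambda_0$.

**Part (d): Most runs are balanced.** All rounds are accurate except with probability at most $3/(N\varepsilon_M^2)\le\xi$. Suppose that they are, so that $I^*\subseteq B$. By (4) with $r=M$ and claim 3 of Lemma 2, both draws accept an arm of $B$ except with probability at most $C\xi$.

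Every step accepts with probability at least $|B|/(2K)$. Hence $\mathbb E'P\le1024\,\xi N/|B|$, and $P_1+P_2\le\sqrt\xi\,N/|B|$ except with probability at most $C\sqrt\xi$.

On these events, every arm of $B$ is pulled at least $N/(2|B|)$ times. The counts of two such arms differ by at most

$$P_1+P_2+1026\,\xi N/|B|+2\le C\sqrt\xi\,N/|B|,$$

where we used $2\le t_M\le\xi N/|B|$. Taking $C_0$ large enough proves (3). ■

**Discussion.** Bound (2) has the form of the bound in [1], and the tolerance enters it only through the smallest allowed $\lambda$. The algorithm needs neither $|I^*|$ nor any gap. Its tables $V_k$ and $W_k$ have $O(N)$ entries each, so it uses an expected number of arithmetic operations polynomial in $K$, $D$ and $N$.

## IV. Lower bounds

### A. The minimax regret of even policies

*Theorem 2:* Let $K\ge2$, $D\ge2$, $N\ge1$ and $0<\delta\le1/(8K)$. Up to absolute constant factors,

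$$\inf_{\delta\text{-even policies}}\ \sup_{\text{instances}}R_N\ \asymp\ \min\Big\{N,\sqrt{N\big(K\ln(KD)+\ln(1/\delta)\big)}\Big\}.$$

Two parts of the proof use the following standard second moment argument. Consider a null instance $\mathbb P_0$ in which each reward vector encodes some independent Bernoulli bits. For $a=1,\dots,q$, the alternative $\mathbb P_a$ changes the mean of one bit of an arm $j(a)$ from $\theta$ to $\theta'$. Different alternatives change different bits. Put $\chi=1+(\theta'-\theta)^2/(\theta(1-\theta))$.

*Lemma 3:* Fix a policy and an integer $n\ge0$. There are variables $\Lambda_a\ge0$ such that, for every bounded function $f$ of the run,

$$\mathbb E_a[f\mathbf 1\{T_{j(a)}\le n\}]=\mathbb E_0[\Lambda_af\mathbf 1\{T_{j(a)}\le n\}].$$

They satisfy $\mathbb E_0\Lambda_a^2\le\chi^n$ and

$$\mathbb E_0\Big|\frac1q\sum_a\Lambda_a-1\Big|\le\sqrt{(\chi^n-1)/q}.$$

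*Proof:* Let $\Lambda_a$ be the likelihood ratio of the first $\min\{T_{j(a)},n\}$ rewards of arm $j(a)$. On $\{T_{j(a)}\le n\}$ it is the likelihood ratio of the whole run, which gives the identity.

As processes in time, $\Lambda_a$ and $\Lambda_a^2\chi^{-\min\{T_{j(a)},n\}}$ are $\mathbb P_0$-martingales. So is $\Lambda_a\Lambda_b$ for $a\ne b$, because distinct bits are independent. Thus the $\Lambda_a$ are uncorrelated, with mean one and second moment at most $\chi^n$. The Cauchy-Schwarz inequality finishes the proof. ■

*Proof of Theorem 2:* The upper bound follows from Theorem 1 with $\eta=\frac12$, and from $R_N\le N$. For the lower bound, fix a $\delta$-even policy. We treat the three terms separately.

**Part (a): The term $K\ln D$.** This part needs only $\delta\le\frac14$. Put

$$\gamma=\min\Big\{\tfrac14,\ \tfrac12\sqrt{K\ln(1+D/100)/N}\Big\}.$$

In the null instance, arm 1 always returns $(\frac12,\dots,\frac12)$. Every other arm has independent Bernoulli objectives of mean $\frac12-\gamma$.

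Suppose that the null regret is at most $\gamma N/200$. Then some arm $j\ne1$ has $\mathbb E_0T_j\le N/(100K)$. With $n=\lfloor N/(10K)\rfloor$, we get $\mathbb P_0(T_j>n)\le\frac1{10}$.

Alternative $d$ raises objective $d$ of arm $j$ to $\frac12+\gamma$. Here $\chi\le1+22\gamma^2$, so $\chi^n-1\le D/100$. By Lemma 3 with $f=1$, some $d$ has $\mathbb P_d(T_j>n)\le\frac15$. Hence $\mathbb E_dT_j\le n+N/5\le N/4$.

Arms 1 and $j$ are both Pareto optimal in this alternative, so $\mathbb E_dT_1\le N/2$. At least $N/4$ expected pulls go to the other arms, whose gaps are at least $\gamma$. If $K=2$, this contradicts our supposition. In every case, some instance has regret at least $\gamma N/200$. Finally, $\ln(1+D/100)\ge(\ln D)/100$.

**Part (b): The term $K\ln K$.** We may assume that $K$ exceeds a large absolute constant, since otherwise part (a) covers this term. Put

$$q=\lfloor K/2\rfloor,\qquad\gamma=\min\Big\{\tfrac14,\ \tfrac1{24}\sqrt{K\ln q/N}\Big\}.$$

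In the null instance, $q$ *inner* arms return $(Z,\dots,Z)$, where $Z$ is a fair bit. The other, *outer*, arms return $(1,0,\dots,0)$. All arms are Pareto optimal, so each has $\mathbb E_0T_i\ge N/K-\delta N\ge7N/(8K)$. Let $f$ be the fraction of pulls spent on outer arms. Since $q\ge K/3$, we have $\mathbb E_0f\le\frac{17}{24}$.

Alternative $j$ raises the mean of the bit of inner arm $j$ to $\frac12+\gamma$. The other inner arms now have gap $\gamma$. Arm $j$ shares the front with at least $K/2$ outer arms, so evenness forces

$$\mathbb E_jT_j\le2N/K+\delta N\le3N/K .$$

With $n=\lfloor72N/K\rfloor$, this gives $\mathbb P_j(T_j>n)\le\frac1{24}$. Here $\chi=1+4\gamma^2$, so $\chi^n\le\sqrt q$. Lemma 3 yields

$$\frac1q\sum_j\mathbb E_jf\le\frac{17}{24}+q^{-1/4}+\frac1{24}.$$

For some $j$, the dominated arms therefore receive an expected fraction at least $\frac14-q^{-1/4}-3/K\ge\frac18$ of the pulls. The regret is at least $\gamma N/8$.

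**Part (c): The term $\ln(1/\delta)$.** Evenness constrains a difference of expectations, in which errors can cancel. We therefore use polynomial extrapolation instead of a change of measure.

Let $v=\ln(1/\delta)$. If $v<6$, part (a) covers this term. For $v\ge6$, we prove that Example 1 with $x=-\gamma$ has

$$R_N\ge\gamma N/4\qquad\text{whenever }0<\gamma\le\min\Big\{\tfrac14,\tfrac1{45}\sqrt{v/N}\Big\}. \tag{6}$$

Condition on the first $N$ potential bits $\omega$ of arm 2. For some $g$ with values in $[-1,1]$,

$$\varphi(x):=\frac{\mathbb E_x[T_1-T_2]}N=\sum_{\omega\in\{0,1\}^N}g(\omega)\big(\tfrac12+x\big)^{|\omega|}\big(\tfrac12-x\big)^{N-|\omega|}.$$

Evenness gives $|\varphi|\le\delta$ on $(0,\frac12]$. For complex $x$,

$$|\varphi(x)|\le\big(|\tfrac12+x|+|\tfrac12-x|\big)^N\le(1+4|x|^2)^{N/2}\le e^{2N|x|^2}.$$

Let $q=\lfloor v/3\rfloor$, so $q\ge\max\{2,v/6\}$. Interpolate $\varphi$ at the nodes $j\gamma/q$ for $j=1,\dots,q$. By Lagrange's formula, the interpolant at $-\gamma$ has absolute value at most

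$$\delta\sum_{j=1}^q\frac{(2q)^{q-1}}{(j-1)!\,(q-j)!}=\delta\,\frac{4^{q-1}q^q}{q!}\le\frac{\delta(4e)^q}4\le\frac14 .$$

The interpolation error at $-\gamma$ is at most $(2\gamma)^q\max_{[-\gamma,\gamma]}|\varphi^{(q)}|/q!$. Cauchy's estimate on circles of radius $8\gamma$ bounds this by

$$4^{-q}e^{162N\gamma^2}\le4^{-q}e^{q/2}\le\tfrac14 .$$

Thus $\varphi(-\gamma)\le\frac12$. Since $T_1+T_2\le N$, it follows that $\mathbb E_{-\gamma}T_1\le3N/4$. Every other arm has gap at least $\gamma$, which proves (6).

The largest of the three lower bounds has the stated order. ■

*Corollary 1:* Fix $K,D\ge2$ and tolerances $\delta_N\in(0,\frac12]$.

1. If $\ln(1/\delta_N)=o(N)$, there are $\delta_N$-even policies satisfying, on every instance,
$$\limsup_N\frac{R_N}{\ln N}\le C\sum_{i:\Delta_i>0}\frac1{\Delta_i}.$$
2. Otherwise there is one fixed instance on which every sequence of $\delta_N$-even policies has $\limsup_NR_N/N>0$.

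*Proof:* In the first case $\lambda_0\to0$. Apply (2) with a fixed $\lambda$ such that $6\lambda$ is below every positive gap. In the second case, $\ln(1/\delta_N)\ge\alpha N$ for some $\alpha>0$ and infinitely many $N$. Apply (6), whose proof needs only $v\ge6$, with $\gamma=\min\{\frac14,\sqrt\alpha/45\}$. ■

### B. Evenness within a run

*Theorem 3:* Let $K,D\ge2$, $N\ge8$ and $0<\delta\le1/(8K)$. The minimax regret of policies that are run-even with confidence $1-\delta$ is, up to absolute constant factors,

$$\min\big\{N,\sqrt{NK\ln(KD/\delta)}\big\}.$$

*Proof:* For the upper bound, run the deletion rounds with

$$L_m=\lceil\ln(KDN\varepsilon_m^2/\delta)\rceil,\qquad\lambda_0=C_0\sqrt{K\ln(KD/\delta)/N}.$$

Then play the survivors cyclically. If $M<1$, play all arms cyclically. Inequality (1) holds with $D/\delta$ in place of $D$, so the rounds fit in the budget.

Some round is inaccurate with probability at most $\sum_m2\delta/(N\varepsilon_m^2)\le\delta$. Otherwise the whole front survives, and its counts differ by at most one. Part (c) of the proof of Theorem 1, without the draws, gives $R_N\le CN\lambda_0$.

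For the lower bound, a run-even policy is $(\delta+1/N)$-even, and $\delta+1/N\le\frac14$. Part (a) of the proof of Theorem 2 therefore gives the term $K\ln D$. Since $\ln K\le\ln(1/\delta)$, only the term $K\ln(1/\delta)$ remains. Put

$$\gamma=\min\Big\{\tfrac14,\tfrac13\sqrt{K\ln(1/\delta)/N}\Big\}.$$

Let arm 1 be as in Example 1, and let all other arms be copies of arm 2 with $x=-\gamma$. Suppose that the regret is at most $\gamma N/200$. By Markov's inequality, for some $j\ne1$ the event

$$\mathcal A=\{T_1\ge N/2,\ T_j\le n\},\qquad n=\lfloor N/(10K)\rfloor,$$

has probability at least $1-\frac1{100}-\frac1{10}=0.89$.

Raise the mean of the bit of arm $j$ to $\frac12+\gamma$. Arms 1 and $j$ are then both optimal, so $\mathcal A$ has probability at most $\delta$. Apply Lemma 3 with this second instance as the null. By Cauchy-Schwarz,

$$0.89^2\le(1+22\gamma^2)^n\,\delta\le\delta^{3/4}\le\tfrac18,$$

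a contradiction. ■

**Discussion.** Part (b) of the proof of Theorem 2 confirms the concern of [1] about large fronts, for every even policy. Detecting one better arm among many requires about $\ln K/\gamma^2$ pulls of that arm. A related effect in best arm identification was shown by Simchowitz, Jamieson and Recht [14]. Here it conflicts with evenness, which allows that arm only $O(N/K)$ expected pulls. The construction uses correlated objectives, as the model of [1] permits. We make no claim of tightness for the smaller class with independent objectives.

Once this cost is paid, much more precision is free. The tolerance $\delta=(KD)^{-K}$ has the same minimax order as $\delta=1/(8K)$. For large $N$, run-evenness with that smaller $\delta$ costs a further factor of order $\sqrt K$.

## V. Conclusions

For bounded rewards, at least two objectives, a known budget and $\delta\le1/(8K)$, we determined the minimax regret of $\delta$-even policies up to absolute constants in $K$, $D$, $N$ and $\delta$. For fixed $K$ and $D$, every tolerance of the form $e^{-o(N)}$ is compatible with logarithmic regret, and a tolerance $e^{-\alpha N}$ with $\alpha>0$ forces linear regret on some instance.

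Even Pareto UCB attains the minimax rate, and it also balances the front within a factor $1+\eta$, up to one pull, with probability $1-\eta$. We have not optimised its constants, and the case of an unknown budget remains open.
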